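\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$}

\title{\textbf{Empirical central limit theorem for cluster functionals of chaotic orbits, with no rate of mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove uniform central limit theorems (CLT) for empirical processes of cluster functionals along the orbits of non-uniformly hyperbolic dynamical systems. No rate of mixing is assumed. All the long range dependence is carried by one scalar random clock, and this clock cancels in ratio statistics such as the blocks estimator of the extremal index. For Young towers with square integrable return time, and under mild dimension conditions, the hypotheses hold around almost every point. This covers H\'enon attractors and dispersing billiards.

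For intermittent maps with parameter $\gamma\in(1/2,1)$, the classical form of the CLT holds if and only if the mean number of excesses is $o(n^{2-2\gamma})$. The estimator of the extremal index remains asymptotically normal beyond this threshold.
\end{abstract}

\section{Introduction}

Drees and Rootz\'en \cite{DR} obtained uniform CLTs for empirical processes of cluster functionals of $\beta$-mixing sequences. Doukhan and G\'omez \cite{DG} proposed to replace mixing by $\tau$-dependence. Their motivation was the autoregression
\begin{equation}\label{AR}
X_i=(X_{i-1}+\xi_i)/b,\qquad \xi_i\ \text{i.i.d.\ uniform on }\{0,\dots,b-1\},
\end{equation}
which is not strongly mixing \cite{And}.

Read backwards, (\ref{AR}) is an orbit of the map $x\mapsto bx \bmod 1$. It is thus the simplest member of a large family of non-mixing series, the orbits $X_i=T^iX_0$ of chaotic maps. Extremal indices and local dimensions are routinely estimated from such orbits \cite{Luc,FMY}. Two difficulties appear there. If $T$ is invertible, one observation determines all the others, so the orbit is not $\tau$-dependent in either direction of time. If $T$ is intermittent, correlations may decay like an arbitrarily small power of the lag.

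Let $k_n$ be the mean number of extreme values among $n$ observations. The extreme value theory of dynamical systems deals mostly with bounded $k_n$, where the limits are Poisson or compound Poisson \cite{Col,FFT,CC,PS,CNZ,SB}. Estimation needs $k_n\to\infty$. In that regime the uniform CLTs of \cite{DR,KSW,DN,CK} use $\beta$-mixing, and the weak dependence result of \cite{Gom} is finite dimensional. For maps, the closest results are a CLT for the cumulated visits of expanding maps to shrinking balls \cite{HNVZ}, and a CLT for the ordinary empirical process of intermittent maps with summable correlations \cite{Ded}. We know of no uniform CLT for cluster functionals of an invertible system, or of a system with non-summable correlations.

We work with systems modelled by the towers of Young \cite{Y98,Y99}, and we prove three things.
\begin{enumerate}
\item When the centering is multiplied by a random factor $\Lambda_n\to1$, the same for all functionals, the empirical process has the Gaussian limit of \cite{DR} (Theorems \ref{T1} and \ref{T2}). The return time of the tower only needs a finite mean. The other dependence conditions concern the set of extreme values.
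\item These conditions hold for balls around almost every point, as soon as the time spent near that point between two returns is square integrable and the invariant measure satisfies two dimension bounds (Theorem \ref{T3}). Nothing is assumed about short returns or about the measure of thin annuli.
\item For intermittent maps we find the exact range of $k_n$ in which $\Lambda_n$ may be replaced by $1$. The blocks estimator is asymptotically normal on both sides of the transition (Theorem \ref{T4}).
\end{enumerate}

Several ideas are borrowed. The regeneration of chains with long memory comes from \cite{Ber,CFF}, and Korepanov \cite{Kor} reduced towers to independent symbols. Regeneration was used for empirical processes of Markov chains in \cite{Lev}, and for their extremes in \cite{BCT}. Inducing, maximal functions and density points are familiar tools for return times \cite{BSTV,Col,BT}. Kulik and Soulier \cite{KS} found, for stochastic volatility models, a long memory term of rank one which disappears with random thresholds.

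Section 2 introduces the functionals, the towers and the clock. Section 3 states the limit theorems and applies them to two estimators. Section 4 treats H\'enon maps, billiards and intermittent maps. The proofs are in the Appendix.

\section{Basic definitions and notations}

The letters $C,c$ denote positive constants and $\vartheta$ a constant in $(0,1)$. They may change from line to line.

\subsection{Cluster functionals}

Let $E$ be a Borel subset of a Euclidean space with $0\in E$, and let $E_\cup$ be the set of finite words over $E$. Following \cite{DR}, a \textbf{cluster functional} is a measurable map $f:E_\cup\to\RR$ which vanishes on null words and does not change when zeros are added at either end of a word. We write $y^{[i:j]}=(y_i,\dots,y_j)$. For $E=[0,1]$ and $0\le t\le1$, the two basic examples are
\[
f_t(y)=\1\{\max_i y_i>1-t\},\qquad g_t(y)=\sum_i\1\{y_i>1-t\}.
\]

\subsection{Towers}

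Let $(M,\dist)$ be a Polish metric space, with open balls $B(x,u)$, and let $\sigma$ be the shift on sequences.

\begin{defi}\rm
A \textbf{tower} consists of a stationary ergodic sequence of symbols $\omega=(\omega_l)_{l\in\ZZ}$, a return time $R=R(\omega_0)\in\{1,2,\dots\}$ with $\EE R<\infty$, and measurable maps $x_j(\omega)\in M$, $0\le j<R(\omega_0)$, defined for all sequences and such that
\begin{equation}\label{hol}
\dist(x_j(\omega),x_j(\omega'))\le C\vartheta^l\quad\text{if }\omega_i=\omega'_i\text{ for }|i|\le l.
\end{equation}
It is a \textbf{Bernoulli tower} if the symbols are i.i.d. It is a \textbf{Young tower} if the alphabet is countable and the conditional probabilities $\pi(\omega)=\PP(\omega_0\mid\omega_1,\omega_2,\dots)$ are positive, with
\begin{equation}\label{gibbs}
|\log \pi(\omega)-\log \pi(\omega')|\le C\vartheta^l\quad\text{if }\omega_i=\omega'_i\text{ for }0\le i\le l.
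\end{equation}
\end{defi}

The word $(x_j(\sigma^l\omega))_{0\le j<R(\omega_l)}$ is called \textbf{cycle} $l$. Write the cycles one after the other, weight the law of $\omega$ by $R(\omega_0)/\EE R$, and place time $0$ uniformly in cycle $0$. This gives a stationary process $(X_i)_{i\in\ZZ}$, which we say is \emph{built on the tower}. Its marginal law is $\mu$, and $J(i)$ is the index of the cycle containing time $i$. Moments of $R$, or of other quantities attached to one cycle, refer to the unweighted law.

The constructions of \cite{Y98,Y99} represent orbits $X_i=T^iX_0$ in this way. The symbols record the successive returns to the base. Condition (\ref{hol}) expresses forward contraction of stable leaves and backward contraction of unstable leaves, and (\ref{gibbs}) is the distortion bound. The next lemma is a two-sided version of the reduction in \cite{Kor}.

\begin{lem}\label{L1}
A process built on a Young tower is also built on a Bernoulli tower, whose symbols are words in the old symbols. The length $\kappa$ of a word has an exponential moment. If $\psi\ge0$ is a function of one old symbol with a moment of order $p\ge1$, its sum $\Psi$ over a word satisfies $\EE(\Psi^p\mid\kappa)\le C\kappa^p$. If $\psi$ has an exponential moment, so has $\Psi$.
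\end{lem}

From now on, \emph{$(X_i)$ is built on a Bernoulli tower and is totally ergodic}, that is, ergodic under every power of the shift. The second property is automatic if the values of $R$ have greatest common divisor $1$. The setting also contains (\ref{AR}), with $R=1$.

\subsection{The empirical process and its clock}

Let $N_n:M\to E$ be measurable maps which send non-extreme points to $0$. Put
\[
X_{n,i}=N_n(X_i),\qquad v_n=\PP\{X_{n,0}\ne0\},\qquad k_n=nv_n .
\]
The blocks are $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$. We set $Y_n=Y_{n,1}$ and $m_n=\lfloor n/r_n\rfloor$. The process studied in \cite{DR,DG} is
\[
Z_n(f)=\frac1{\sqrt{k_n}}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\EE f(Y_n)\big),\qquad f\in\FF .
\]
The \textbf{clock} is $\Lambda_n=J(n)\,\EE R/n$. It tends to $1$ almost surely, possibly very slowly. We define
\[
Z^\circ_n(f)=\frac1{\sqrt{k_n}}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\Lambda_n\EE f(Y_n)\big),
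\]
so that
\begin{equation}\label{dec}
Z_n(f)=Z_n^\circ(f)+D_n\,\frac{m_n\EE f(Y_n)}{k_n},\qquad D_n=\sqrt{k_n}\,(\Lambda_n-1).
\end{equation}

\section{Central limit theorems for cluster functionals}

\subsection{Uniform convergence}

Fix a measurable weight $w:E\to[0,\infty)$ with $w(0)=0$. Put $w_{n,i}=w(X_{n,i})$ and $F(y)=\sum_iw(y_i)$. The basic assumptions are:
\begin{itemize}
\item[\textbf{(B.1)}] $k_n\to\infty$, $r_n\to\infty$, $r_nv_n\to0$, and $v_n(\log n)^A\to0$ for every $A$.
\item[\textbf{(B.2)}] $w_{n,0}\le n$, and the laws of $w_{n,0}^2$ given $X_{n,0}\neq0$ are uniformly integrable.
\end{itemize}
The dependence assumptions are:
\begin{itemize}
\item[\textbf{(D.1)}] For some $A$, $\ \mu\{x: N_n\text{ is not constant on }B(x,n^{-A})\}=O(n^{-7})$.
\item[\textbf{(D.2)}] For every $A$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{v_n}\,\EE\Big[w_{n,0}\sum_{i>m}w_{n,i}\,\1\{J(i)\le A\log n\}\Big]=0 .
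\]
\end{itemize}
Condition (D.1) describes data recorded with a polynomially small rounding. It allows discontinuous functionals, and the rounding will be removed in Section 3.2. Condition (D.2) is an anticlustering condition over $O(\log n)$ cycles.

\begin{rem}\label{R1}\rm
If $R$ has an exponential moment, one may replace $J(i)\le A\log n$ by $i\le A\log n$ in (D.2). Indeed, for $A'$ large, the mean number of times $i>A'\log n$ with $J(i)\le A\log n$ is $O(n^{-4})$.
\end{rem}

The assumptions on the class $\FF$ are of the kind used in \cite{DR}. Here $N(\cdot)$ denotes covering numbers.
\begin{itemize}
\item[\textbf{(C.1)}] $(r_nv_n)^{-1}\Cov(f(Y_n),g(Y_n))\to c(f,g)$ for all $f,g\in\FF$.
\item[\textbf{(T.1)}] $\FF$ is countable, $|f|\le F$ for $f\in\FF$, and, with $Q$ ranging over finitely supported measures,
\[
\int_0^1\sup_Q\sqrt{\log N(\epsilon\|F\|_{L^2(Q)},\FF,L^2(Q))}\,d\epsilon<\infty .
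\]
\item[\textbf{(T.2)}] $\FF$ is totally bounded for a semi-metric $\rho$ such that
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\rho(f,g)<\delta}(r_nv_n)^{-1}\EE(f(Y_n)-g(Y_n))^2=0 .
\]
\end{itemize}

\begin{theo}\label{T1}
Assume (B.1), (B.2), (D.1), (D.2), (C.1), (T.1) and (T.2). Then $Z_n^\circ$ converges weakly in $\ell^\infty(\FF)$ to a centered Gaussian process $Z$ with covariance $c$ and $\rho$-uniformly continuous paths.
\end{theo}

\begin{coro}\label{C1}
In Theorem \ref{T1}, and in Theorems \ref{T2} and \ref{T3} below, $Z_n^\circ$ may be replaced by $Z_n$ if $\EE R^2<\infty$. The same holds if $\EE R^p<\infty$ for some $p\in(1,2)$ and $k_n=O(n^{2-2/p})$.
\end{coro}

This follows from (\ref{dec}). The coefficient of $D_n$ is bounded over the class. Moreover $J(n)-n/\EE R$ is $O_P(n^{1/2})$ in the first case, and $o_P(n^{1/p})$ in the second by the Marcinkiewicz--Zygmund law. So $D_n\to0$ in probability.

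\subsection{Excesses of an observable}

We now consider exact data. Let $\varphi:M\to\RR$ be Lipschitz, the extreme values being the small ones. The main example is $\varphi=\dist(\cdot,\zeta)$. Let $H$ be the distribution function of $\varphi(X_0)$. We use the uniform normalization of \cite{Dre,DG}:
\begin{equation}\label{norm}
U_{n,i}=H(\varphi(X_i))/v_n,\qquad X_{n,i}=(1-U_{n,i})_+ .
\end{equation}
Let $\mathcal H$ be a finite set of cluster functionals on words over $\{0,1\}$, each changing by at most $1$ when one letter is changed. For $h\in\mathcal H$ put
\[
h_t(y)=h\big((\1\{y_i>1-t\})_i\big),\qquad 0\le t\le1 .
\]
This includes $f_t$, $g_t$, the indicator that a cluster has a given size and, up to a constant factor, the pair counts of the extremogram. We assume:
\begin{itemize}
\item[\textbf{(D.1$'$)}] $\min(H,\eta)$ is H\"older continuous for some $\eta>0$.
\item[\textbf{(C.1$'$)}] There is a sequence $W=(W_i)_{i\ge1}$, the tail chain, such that for every $m$ the law of $(X_{n,1},\dots,X_{n,m})$ given $X_{n,1}\ne0$ converges to that of $W^{[1:m]}$.
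\end{itemize}

\begin{theo}\label{T2}
Let $0\le a<1/2$. Assume (B.1), (D.1$'$), (C.1$'$), and (D.2) with $w_{n,i}=U_{n,i}^{-a}\1\{U_{n,i}<1\}$. Then
\[
\big(t^{-a}Z_n^\circ(h_t)\big)\longrightarrow\big(t^{-a}Z(h_t)\big)\quad\text{weakly in }\ell^\infty(\mathcal H\times(0,1]),
\]
where $Z$ is a continuous centered Gaussian process with covariance
\begin{equation}\label{cov}
c(f,g)=\EE\big[(fg)(W)-(fg)(W^{[2:\infty]})\big].
\end{equation}
\end{theo}

\subsection{Typical centres}

Let $V\subset M$ be open and isometric to a subset of $\RR^d$. Consider the conditions:
\begin{itemize}
\item[\textbf{(G.1)}] The number of visits of a cycle to $V$ is square integrable, and $\PP\{X_i=X_0\}=0$ for $i\ge1$.
\item[\textbf{(G.2)}] There is $\beta>0$ such that $\mu(B(x,u))\le Cu^\beta$ for all $x\in V$ and $u>0$. Moreover, for $\mu$-almost every $x\in V$,
\[
\liminf_{u\to0}\frac{\log\mu(B(x,u))}{\log u}>d-2 .
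\]
\end{itemize}
The first part of (G.1) holds if $\EE R^2<\infty$. The second holds for every orbit process with $\mu$ non-atomic. The second part of (G.2) is automatic if $d\le2$ or if $\mu$ has a density.

\begin{theo}\label{T3}
Assume (G.1) and (G.2). For $\mu$-almost every $\zeta\in V$, the following holds with $\varphi=\dist(\cdot,\zeta)$. For all sequences satisfying (B.1) and all $a\in[0,1/2)$, the assumptions of Theorem \ref{T2} are fulfilled, with $W_i=0$ for $i\ge2$. In particular
\[
t^{-a}Z_n^\circ(h_t)\longrightarrow h(1)\,t^{-a}\,\mathbb B_t\quad\text{weakly in }\ell^\infty(\mathcal H\times(0,1]),
\]
where $\mathbb B$ is a standard Brownian motion.
\end{theo}

\begin{rem}\rm
The exponent $2$ in (G.1) cannot be lowered in the class of towers. On the circle, let $x_j=\xi+je^{-R}$, where $\xi$ is uniform and independent of an aperiodic $R$ with $\PP\{R>j\}\sim j^{-p}$, $1<p<2$. Take $k_n=\sqrt n$ and any centre. With probability bounded below, the sample contains a cycle of length at least $k_n^{1/p}$ which starts in the target ball. Given everything else, the first such cycle lies in the inner half of the ball, or in its outer half, with probabilities tending to $1/2$. Hence $Z_n^\circ(2g_{1/2}-g_1)$ is not tight.
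\end{rem}

\subsection{Application: extremal index and local dimension}

The blocks estimator of the extremal index and its target are, as in \cite{Dre,DG},
\[
\widehat\theta_{n,t}=\frac{\sum_{j\le m_n}f_t(Y_{n,j})}{\sum_{j\le m_n}g_t(Y_{n,j})},\qquad \theta_{n,t}=\frac{\EE f_t(Y_n)}{r_nv_nt}.
\]
Neither involves the tower. Put $\theta(t)=t^{-1}\PP\{W_1>1-t\ge W_i\text{ for all }i\ge2\}$.

\begin{coro}\label{C2}
Under the assumptions of Theorem \ref{T2} with $a=0$, for every $t_0\in(0,1]$ we have $\theta_{n,t}\to\theta(t)$ uniformly on $[t_0,1]$, and
\[
\sqrt{k_n}\;t\,(\widehat\theta_{n,t}-\theta_{n,t})\longrightarrow Z(f_t)-\theta(t)Z(g_t)\quad\text{weakly in }\ell^\infty([t_0,1]).
\]
\end{coro}

No moment of $R$ beyond the first is needed here.

Next let $\varphi_i=\dist(X_i,\zeta)$ and $H(u_n)=v_n$. The inverse of the local dimension at $\zeta$ is commonly estimated \cite{Luc,FMY} by the Hill statistic
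\[
\widehat\Delta_n=\frac{\sum_{i\le m_nr_n}\log^+(u_n/\varphi_i)}{\sum_{i\le m_nr_n}\1\{\varphi_i<u_n\}} .
\]
Let $\Delta_n$ and $\sigma_n^2$ be the mean and variance of $\log(u_n/\varphi_0)$ given $\varphi_0<u_n$. For a fractal measure they need not converge.

\begin{coro}\label{C3}
Let $\zeta$ be as in Theorem \ref{T3}. Assume (B.1), and $H(zu_n)\le Cz^cH(u_n)$ for all $n$ and $0<z\le1$. Then the L\'evy distance between the law of $\sqrt{k_n}(\widehat\Delta_n-\Delta_n)$ and $\mathcal N(0,\sigma_n^2)$ tends to $0$.
\end{coro}

Both estimators are centered at their pre-asymptotic values. We do not study the bias.

\section{Examples}

\subsection{H\'enon attractors}

Let $T$ be a H\'enon map with Benedicks--Carleson parameters, and let $\mu$ be its SRB measure. By \cite{BY,Y98}, $\mu$ is mixing in the ergodic-theoretic sense, and the orbit is built on a Young tower whose return time has an exponential moment. The law of the base point $x_0(\omega)$ has bounded conditional densities on unstable curves, so it gives mass $O(u)$ to any ball of radius $u$.

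Let $K\ge2$ be a Lipschitz constant of $T$ on the attractor. If $X_0\in B(x,u)$ and the next return to the base occurs at time $i\le q$, the base point lies in $B(T^ix,K^qu)$. Therefore
\[
\mu(B(x,u))\le Ce^{-cq}+CqK^qu .
\]
Choosing $K^q\asymp u^{-1/2}$ gives (G.2) with $d=2$. Condition (G.1) follows from Lemma \ref{L1}. Thus Theorem \ref{T3} holds at $\mu$-almost every centre, for $Z_n$ as well as for $Z_n^\circ$. The same argument applies to any Lipschitz map of a planar set or of an interval which has these properties. We have not verified (D.2) at the periodic points of H\'enon maps.

\subsection{Dispersing billiards}

Let $T$ be the collision map of a Sinai billiard with finite horizon. It is mixing, its invariant measure has a smooth bounded density, and it has a Young tower with exponential tails \cite{Y98}. So Theorem \ref{T3} applies.

Clusters appear when $\zeta$ is periodic, of least period $p$, with no grazing collision. Linearization gives (C.1$'$) with
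\[
W_{1+jp}=\big(1-|DT^{jp}(\zeta)\,\xi|^2\big)_+,\qquad j\ge0,
\]
where $\xi$ is uniform on the unit disc and the other $W_i$ vanish. Condition (D.1$'$) is clear.

For (D.2) we use the growth lemma \cite[Section 7.4]{CM}; compare \cite{CNZ}. A standard family $\mathcal G$ is a mixture of regular densities on unstable curves. If $\mathcal Z(\mathcal G)$ is the mean inverse length of these curves, the lemma states that $\mathcal Z(T^i\mathcal G)\le C(\vartheta^i\mathcal Z(\mathcal G)+1)$. The measure $\mu$ conditioned on $B=B(\zeta,u_n)$ is a standard family with $\mathcal Z=O(1/u_n)$, and any standard family gives mass $O(u_n\mathcal Z)$ to $B$. Hence
\[
\PP\{X_i\in B\mid X_0\in B\}\le C(\vartheta^i+u_n).
\]
Since $u_n\asymp\sqrt{v_n}$, Remark \ref{R1} gives (D.2) with $a=0$. So Theorem \ref{T2} and Corollary \ref{C2} hold at every such point.

\subsection{Intermittent maps}

For $0\le\gamma<1$ consider the map of \cite{LSV},
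\[
T(x)=x(1+2^\gamma x^\gamma)\ \text{ on }[0,1/2],\qquad T(x)=2x-1\ \text{ on }I=(1/2,1],
\]
with its absolutely continuous invariant probability $\mu$. For $\gamma=0$ the orbit is (\ref{AR}) with $b=2$, reversed in time. For $\gamma>0$ correlations decay like $i^{1-1/\gamma}$. Every periodic orbit other than $\{0\}$ meets $I$.

\begin{theo}\label{T4}
Let $\zeta\in I$ have least period $p$, let $\varphi(x)=|x-\zeta|$ and $\theta=1-1/(T^p)'(\zeta)$. Assume (B.1).
\begin{itemize}
\item[(i)] For every $\gamma<1$, Theorem \ref{T2} applies with $a=0$. Moreover $\theta_{n,1}\to\theta$ and
\[
\sqrt{k_n}\,(\widehat\theta_{n,1}-\theta_{n,1})\longrightarrow\mathcal N\big(0,\theta(1-\theta)\big).
\]
\item[(ii)] The process $(Z_n(f_t),Z_n(g_t))_{0\le t\le1}$ has a Gaussian limit if and only if $\gamma\le1/2$ or $k_n=o(n^{2-2\gamma})$.
\item[(iii)] If $\gamma>1/2$ and $k_n/n^{2-2\gamma}\to\infty$, then $n^{1-\gamma}k_n^{-1/2}Z_n(g_t)$ converges weakly to $(tS)_{0\le t\le1}$, where $S$ is non-degenerate and stable with index $1/\gamma$.
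\end{itemize}
\end{theo}

For comparison, a $\beta$-mixing rate $i^{1-1/\gamma}$ inserted in condition (B2) of \cite{DR} would force $k_n=o(n^{1-\gamma})$.

\section*{Appendix. Regeneration and proofs}

\subsection*{A.1. Proof of Lemma \ref{L1}}

We follow the construction of \cite{CFF}. Let $\pi_k$ be obtained from $\pi$ by replacing $\omega_{k+1},\omega_{k+2},\dots$ with a fixed symbol. By (\ref{gibbs}), $\pi_k\to\pi$ and $|\log(\pi_{k+1}/\pi_k)|\le\epsilon_k:=C\vartheta^k$. Put
\[
p_k=\exp\Big(-\sum_{j\ge k}\epsilon_j\Big),\qquad q_0=\pi_0,\qquad q_{k+1}=\frac{p_{k+1}\pi_{k+1}-p_k\pi_k}{p_{k+1}-p_k}.
\]
Then $0\le q_{k+1}\le(1+e^{\epsilon_k})\pi_k$. So each $q_k$ is a probability kernel which depends on $k$ later symbols and is at most a fixed multiple of the law of $\omega_0$. Also $\pi=\EE q_K$ when $\PP\{K\le k\}=p_k$.

Take i.i.d.\ copies $K_i$ of $K$. Call $i$ a \emph{break} if $K_{i-j}\le j$ for all $j\ge0$. This has probability $\prod_jp_j>0$. Going downwards from each break, draw $\omega_i$ from $q_{K_i}(\cdot\mid\omega_{i+1},\dots,\omega_{i+K_i})$, using independent auxiliary variables. No symbol beyond the break is consulted. The resulting sequence has the law of $\omega$. Indeed, start the same recursion from a sample of $(\omega_i)_{i>N}$. It reproduces the law of $\omega$, and it agrees with our sequence up to the last break before $N$. Now let $N\to\infty$.

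If $i'$ is a break, then whether $i>i'$ is a break depends only on $K_{i'+1},\dots,K_i$. Hence, given a break at $0$, the words between consecutive breaks are i.i.d. The probability that $-m$ is then a break is $\prod_{j<m}p_j$, which converges geometrically to a positive limit. By Kendall's theorem \cite[Theorem 15.1.1]{MT}, $\kappa$ has an exponential moment.

Take the words as new symbols. Condition (\ref{hol}) persists because words are not empty, and grouping the cycles does not change the stationary process. Given all the $K_i$ and the later symbols, each symbol has one of the laws $q_k$. Minkowski's inequality gives the bound on $\EE(\Psi^p\mid\kappa)$. If $\psi$ has an exponential moment, then $\EE(e^{z\Psi}\mid\kappa)\le(1+Cz)^\kappa$ for small $z>0$, which proves the last claim. \qed

\subsection*{A.2. Coupling and segments}

In this section we assume (B.1), (B.2), (D.1) and (D.2), and we drop the index $n$ from $r,v,k,N,w_i,Y_j$ and $Y$. Note that $\EE w_0+\EE w_0^2\le Cv$ and $F(Y)\le n^2$.

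\paragraph{A finite window.}
Let $\delta=n^{-A}/2$, with $A$ from (D.1). Choose $L=O(\log n)$ so that the bound (\ref{hol}) with $l=L$ is less than $\delta$. Let $X_i^L$ be the point obtained instead of $X_i$ when all $\omega_l$ with $|l-J(i)|>L$ are replaced by a fixed symbol. Put $\tilde X_i=N(X_i^L)$ if $N$ is constant on $B(X_i^L,\delta)$, and $\tilde X_i=0$ otherwise. Then
\begin{equation}\label{coup}
\tilde X_i\in\{X_{n,i},0\},\qquad \PP\{\tilde X_i\ne X_{n,i}\}=O(n^{-7}).
\end{equation}
Define $\tilde Y_j$ and $\tilde w_i\le w_i$ accordingly. Let $\bar w_l$ be the sum of the $\tilde w_i$ over cycle $l$. It depends only on $\omega_{l-L},\dots,\omega_{l+L}$, and $\EE\bar w_l=\EE R\,\EE\tilde w_0\le Cv$ for $l>L$.

A first consequence is
\begin{equation}\label{smith}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1v\sum_{m<i\le r}\EE w_0w_i=0 .
\end{equation}
Indeed, (D.2) handles the terms with $J(i)\le2L$. By (\ref{coup}) and independence, the others add up to at most $O(n^{-4})+\sum_{2L<l\le r}\EE\tilde w_0\,\EE\bar w_l=O(rv^2)$.

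\paragraph{Segments.}
The blocks are laid out in real time, while independence holds between symbols. To reconcile the two, we cut the sequence only at cycles which start at one fixed position relative to the blocks.

Let $t_l$ be the starting time of cycle $l$. The law of $t_1$ does not depend on $n$, so it suffices to prove Theorem \ref{T1} conditionally on each value of $t_1$. We work under this conditioning, except that $\EE f(Y)$ and the moments of the $w_i$ keep their unconditional meaning. The symbols $\omega_1,\omega_2,\dots$ are still i.i.d. Put $s=L+r$, so that $sv\to0$ and $s=o(n)$. Define
\[
\tau_0=1,\qquad \tau_{q+1}=\min\{l\ge\tau_q+s:\ t_l\equiv t_1 \bmod r\}.
\]
The event $\{\tau_q\le l\}$ depends only on $\omega_1,\dots,\omega_{l-1}$. \textbf{Segment} $q$ consists of the cycles $\tau_q\le l<\tau_{q+1}$. The strings of symbols of the segments are i.i.d.

Let $d_0$ be the greatest common divisor of the values of $R$. By the renewal theorem, every multiple $j\ge j_0$ of $d_0$ is a partial sum of successive return times with probability at least $c$. For every $l\ge1$ there is such a $j\le j_0+d_0r$ with $t_l+j\equiv t_1\bmod r$. Consequently,
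\begin{equation}\label{cut}
\text{given the past, a cut occurs within the next $Cs$ cycles with probability at least $c$.}
\end{equation}
So $\nu=\tau_1-\tau_0$ satisfies $\nu\ge s$ and $\EE\nu^2\le Cs^2$. By Wald's identity, the mean duration of a segment is $\lambda=\EE R\,\EE\nu\asymp s$.

For $q\ge1$, let $G_q(f)$ be the sum of $f(\tilde Y_j)$ over the blocks which start in segment $q$, and let $\Gamma_q=G_q(F)$. These are fixed functions of the symbols of segments $q-1,q,q+1$. Thus $(G_q)_{q\ge1}$ is stationary and $2$-dependent.

\begin{lem}\label{L2}
Uniformly over cluster functionals with $|f|,|g|\le F$:
\begin{itemize}
\item[(i)] $\EE G_1(f)=(\lambda/r)\big(\EE f(Y)+O(n^{-4})\big)=O(sv)$;
\item[(ii)] $\EE G_1(f)G_1(g)=(\lambda/r)\,\EE(fg)(Y)+o(sv)$, and $\EE\Gamma_1\Gamma_q=o(sv)$ for $q=2,3$;
\item[(iii)] $\EE\Gamma_1^2=O(sv)$, and $\EE\Gamma_1^2\1\{\Gamma_1>\epsilon\sqrt k\}=o(sv)$ for every $\epsilon>0$.
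\end{itemize}
\end{lem}

\noindent\emph{Proof.}
For fixed $n$, the mean of a quantity per segment is $\lambda$ times its almost sure long run average per unit of time. This average can be computed under the stationary law by the ergodic theorem. For functions of the blocks $Y_j$ we use total ergodicity.

By (\ref{coup}), the long run proportion of blocks with $\tilde Y_j\ne Y_j$ is $O(n^{-6})$. This gives (i). It also gives
\begin{equation}\label{diag}
\EE G_1(fg)=(\lambda/r)\big(\EE(fg)(Y)+O(n^{-2})\big).
\end{equation}

Let $P_m$ be the sum of $\tilde w_i\tilde w_{i'}$ over all pairs with $i'>i+m$, $i$ in segment $1$ or $2$, and $i'$ in one of the segments $1,\dots,4$. We claim that
\begin{equation}\label{far}
\lim_{m\to\infty}\limsup_{n\to\infty}\ \EE P_m/(sv)=0 .
\end{equation}
The pairs with $J(i')-J(i)\le2L$ contribute at most $2\lambda$ times the expectation in (D.2). The others contribute at most
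\[
\sum_l\ \sum_{l'>l+2L}\EE\big[\bar w_l\1\{\tau_1\le l<\tau_3\}\,\1\{l'-L<\tau_5\}\,\bar w_{l'}\big].
\]
All factors but the last depend on symbols of index less than $l'-L$. So $\bar w_{l'}$ is independent of them and may be replaced by $Cv$. By (\ref{cut}), the conditional mean of $(\tau_5-l-L)_+$ given the symbols up to $l+L$ is at most $Cs$. The double sum is therefore at most
\[
Csv\ \EE\sum_{\tau_1\le l<\tau_3}\bar w_l=O(s^2v^2).
\]
This proves (\ref{far}).

Now consider the products $F(\tilde Y_j)F(\tilde Y_{j'})$ with $j<j'$, where block $j$ starts in segment $1$ and block $j'$ starts in segment $1$, $2$ or $3$. Expand them into pairs of times. The pairs more than $m$ apart are counted in $P_m$. There are at most $m^2$ other pairs for each $j$, and their total mean is at most $(\lambda/r)m^2\EE w_0^2=o(sv)$. So the sum of these products has mean $o(sv)$. With (\ref{diag}), this gives (ii).

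Finally $\Gamma_1^2\le(2m+1)\sum\tilde w_i^2+2P_m$, where the sum runs over the times which enter $\Gamma_1$. Hence $\EE\Gamma_1^2=O(sv)$. For any $K$, we also get
\[
\EE\Gamma_1^2\1\{\Gamma_1>\epsilon\sqrt k\}\le2\EE P_m+(2m+1)\Big(\lambda\,\EE w_0^2\1\{w_0>K\}+\frac{K\,\EE\Gamma_1^2}{\epsilon\sqrt k}\Big).
\]
Divide by $sv$, and let $n$, then $K$, then $m$ tend to infinity. \qed

\subsection*{A.3. Proof of Theorem \ref{T1}}

Put $q_n=\lfloor n/\lambda\rfloor$ and $S_q(f)=k^{-1/2}\sum_{i=1}^q(G_i(f)-\EE G_i(f))$.

\paragraph{Fidis convergence.}
A centered $2$-dependent array is asymptotically normal if the sum of its variances is bounded, the variance of its sum converges, and Lindeberg's condition holds \cite{Ore}. By Lemma \ref{L2} and (C.1), this applies to every linear combination of the $S_{q_n}(f)$. So the finite dimensional laws of $S_{q_n}$ converge to those of $Z$.

\paragraph{Asymptotic equicontinuity.}
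The class $\{G_1(f):f\in\FF\}$, with envelope $\Gamma_1$, satisfies the entropy bound of (T.1). To see this, use the Cauchy--Schwarz inequality:
\[
(G_1(f)-G_1(g))^2\le\Gamma_1\sum_j\frac{(f-g)^2(\tilde Y_j)}{F(\tilde Y_j)},
\]
where the sum is over the blocks of $G_1$ with $F(\tilde Y_j)>0$. Given a finitely supported measure $Q$ on triples of segments, put $Q'=\int\Gamma_1\sum_jF(\tilde Y_j)^{-1}\delta_{\tilde Y_j}\,dQ$. Then
\[
\|G_1(f)-G_1(g)\|_{L^2(Q)}\le\|f-g\|_{L^2(Q')},\qquad\|\Gamma_1\|_{L^2(Q)}=\|F\|_{L^2(Q')},
\]
which proves the claim.

Split $S_{q_n}$ into three sums of i.i.d.\ terms, according to the index modulo $3$. Theorem 2.11.1 of \cite{VW} gives the asymptotic $\rho$-equicontinuity of each sum under three conditions.
\begin{itemize}
\item The envelopes satisfy Lindeberg's condition. This is Lemma \ref{L2}(iii).
\item The summed second moments of the increments are uniformly small when $\rho(f,g)$ is small. This follows from Lemma \ref{L2}(ii) and (T.2).
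\item The entropy integral for the empirical $L^2$ distance over $[0,\delta_n]$ tends to $0$ in probability whenever $\delta_n\to0$. This follows from the claim above and from $k^{-1}\sum_{q\le q_n}\Gamma_q^2=O_P(1)$.
\end{itemize}
Thus $S_{q_n}\to Z$ weakly in $\ell^\infty(\FF)$.

The maximal inequality for uniform entropy \cite[Theorem 2.14.1]{VW} bounds the mean supremum of a sum of $q$ centered i.i.d.\ terms by $C(q\,\EE\Gamma_1^2)^{1/2}$. Combining it with Doob's inequality in each residue class, we get
\begin{equation}\label{ans}
\limsup_{n\to\infty}\PP\Big\{\max_{|q-q_n|\le\eta q_n}\ \sup_f|S_q(f)-S_{q_n}(f)|>\epsilon\Big\}\le C\sqrt\eta/\epsilon .
\end{equation}

\paragraph{Return to real time.}
Let $\hat q$ be the index of the segment which contains time $n$. Then $\hat q\le n/s$ and $\tau_{\hat q}\le J(n)<\tau_{\hat q+1}$. Kolmogorov's inequality gives $\max_{q\le n/s+1}|\tau_q-q\EE\nu|=O_P(\sqrt{ns})$. Hence
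\begin{equation}\label{clock}
\hat q\,\lambda=n\Lambda_n+O_P(\sqrt{ns}).
\end{equation}
In particular $\hat q/q_n\to1$ in probability, and (\ref{ans}) shows that $S_{\hat q}\to Z$ weakly.

With probability tending to $1$, we have $Y_j=\tilde Y_j$ for all $j\le m_n$. The blocks which start before segment $1$ cover a time $O_P(s)$. Since $sv\to0$, they are all null with probability tending to $1$. On these events,
\[
\sup_f\Big|\sum_{j\le m_n}f(Y_j)-\sum_{q=1}^{\hat q}G_q(f)\Big|\le2\max_{q\le n/s}\Gamma_q ,
\]
which is $o_P(\sqrt k)$ by Lemma \ref{L2}(iii). Finally, Lemma \ref{L2}(i) and (\ref{clock}) give, uniformly in $f$,
\[
\hat q\,\EE G_1(f)=\Lambda_nm_n\EE f(Y)+O_P(v\sqrt{ns})+o_P(1),
\]
and $v\sqrt{ns}=\sqrt{k}\sqrt{sv}=o(\sqrt k)$. So $\sup_f|Z_n^\circ(f)-S_{\hat q}(f)|\to0$ in probability. \qed

\subsection*{A.4. Proof of Theorem \ref{T2}}

We first apply Theorem \ref{T1} to the rounded array
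\[
\bar U_{n,i}=\frac{\lfloor nU_{n,i}\rfloor+1}{n}\,\1\{U_{n,i}<1\},
\]
with the weight $w(u)=u^{-a}\1\{u>0\}$. The functionals are
\[
\bar h_t(u)=t^{-a}h\big((\1\{0<u_i\le t\})_i\big),\qquad h\in\mathcal H,\quad t\in(0,1]\text{ rational},
\]
together with $\bar h_0=0$. On a rounded block, $\bar h_t$ equals $t^{-a}h_{\lfloor nt\rfloor/n}(Y_n)$.

\paragraph{Conditions (B.2), (D.1) and (D.2).}
Given $U_{n,0}<1$, the variable $U_{n,0}$ is uniform, and $\bar U_{n,0}\ge\max(U_{n,0},1/n)$. This gives (B.2) and (D.2). If the rounded map is not constant on $B(x,\delta)$, then by (D.1$'$) the value $H(\varphi(x))$ is within $C\delta^c$ of one of the $n$ levels $jv_n/n$. This has probability $O(n\delta^c)$, which gives (D.1). In particular (\ref{smith}) holds.

\paragraph{Conditions (T.1) and (T.2).}
Put $\Psi_t(u)=\sum_i(2u_i^{-a}-t^{-a})\1\{0<u_i\le t\}$ and $\Psi_0=0$. This is non-decreasing in $t$, and for $s<t$
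\[
|\bar h_t-\bar h_s|\le\Psi_t-\Psi_s,\qquad0\le\Psi_t\le2F .
\]
Since $(\Psi_t-\Psi_s)^2\le\Psi_t^2-\Psi_s^2$, the covering numbers in (T.1) are $O(\epsilon^{-2})$.

On a block, $\Psi_t-\Psi_s$ is a sum of terms $\psi_i\in[0,2w_{n,i}]$, one for each observation. So for every $m$,
\[
\frac{\EE(\Psi_t-\Psi_s)^2}{r_nv_n}\le(2m+1)\frac{\EE\psi_1^2}{v_n}+\frac8{v_n}\sum_{m<i\le r_n}\EE w_{n,0}w_{n,i}.
\]
Moreover
\[
\frac{\EE\psi_1^2}{v_n}\le s(s^{-a}-t^{-a})^2+4\int_{(s-1/n)_+}^tu^{-2a}\,du ,
\]
where the first term is $0$ if $s=0$. As $a<1/2$, this is uniformly small when $t-s$ and $1/n$ are small. With (\ref{smith}), we obtain (T.2) for the distance $|t-s|+\1\{h\ne h'\}$.

\paragraph{Condition (C.1).}
Let $\Phi=h_sh'_t$ and $r=r_n$. We use the telescoping sum
\[
\Phi(Y_n)=\sum_{i=1}^{r}\big[\Phi(Y_n^{[i:r]})-\Phi(Y_n^{[i+1:r]})\big].
\]
The $i$-th term vanishes unless $X_{n,i}\ne0$, and it is at most twice the number of non-null entries of $Y_n^{[i:r]}$ in absolute value. Condition on $X_{n,i}\neq0$. By (\ref{smith}), this number is asymptotically uniformly integrable, and a non-null entry after time $i+m$ is unlikely for large $m$. So we may truncate at lag $m$.

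For any lag, the conditional probability that an entry lies in a subinterval of $(0,1]$ is at most the length of that subinterval. Thus (C.1$'$) implies the joint convergence of the threshold indicators, even when the thresholds move by $1/n$. Letting $n$ and then $m$ tend to infinity, we get
\[
\frac{\EE\Phi(Y_n)}{r_nv_n}\longrightarrow\EE\big[\Phi(W)-\Phi(W^{[2:\infty]})\big].
\]
The number of non-null entries of $W$ is integrable by Fatou's lemma. Products of means are $O(r_n^2v_n^2)$. This gives (C.1) and (\ref{cov}).

\paragraph{Removing the rounding.}
Theorem \ref{T1} now gives the result along the grid $t\in n^{-1}\ZZ$, with a weighted limit which is continuous and vanishes at $0$. For $1/n\le t<1$, let $t'=\lfloor nt\rfloor/n$ and $t''=t'+1/n$. Both are within a factor $2$ of $t$. Since $|h_t-h_{t'}|\le g_{t''}-g_{t'}$,
\[
|Z_n^\circ(h_t)-Z_n^\circ(h_{t'})|\le|Z_n^\circ(g_{t''})-Z_n^\circ(g_{t'})|+2\Lambda_n\sqrt{k_n}/n .
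\]
After multiplication by $t^{-a}$, the right side tends to $0$ in probability, uniformly in $t$. So does $(t^{-a}-t'^{-a})Z_n^\circ(h_{t'})$. Finally, with probability at least $1-v_n$, no observation has $U_{n,i}<1/n$. In that case $t^{-a}|Z_n^\circ(h_t)|\le\Lambda_n\sqrt{k_n}\,n^{a-1}\to0$ for $t<1/n$. \qed

\subsection*{A.5. Thin annuli}

The proof of the next lemma counts equidistant configurations, a standard device in the study of distance sets.

\begin{lem}\label{L3}
Let $\mu$ be a finite measure with bounded support in $\RR^d$ which satisfies (G.2) with $V=\RR^d$. Then $u\mapsto\mu(B(\zeta,u))$ is H\"older continuous for $\mu$-almost every $\zeta$.
\end{lem}

\noindent\emph{Proof.}
The case $d=1$ is immediate. Let $d\ge2$, and assume that the mass of $\mu$ and the diameter of its support are at most $1$. Up to a null set, the support is a countable union of sets on which the restriction $\mu'$ of $\mu$ satisfies $\mu'(B(x,u))\le Cu^{d-2+\alpha}$ for all $x$ and $u$, with some $\alpha>0$. Fix one of them. By a covering argument, the $u$-neighbourhood of any affine subspace of codimension $2$ has $\mu'$-measure at most $Cu^\alpha$.

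Let $\delta=2^{-j}$ and $\eta=\delta^\epsilon$, with $\epsilon>0$ small. Call a point $\zeta$ of the support \emph{bad} if some annulus $\{u\le|x-\zeta|\le u+\delta\}$ has $\mu$-measure at least $\eta$. Choose $\ell\asymp\eta^{1/\beta}$ such that every ball of radius $\ell$ has measure at most $\eta/4$. For $\epsilon$ small, $\delta=o(\ell^3)$.

If $\zeta$ is bad, the triples $(x,y,z)$ of its annulus with mutual distances at least $\ell$ have $\mu^{\otimes3}$-measure at least $\eta^3/4$. Project such a triple radially on the inner sphere. The projections are at least $\ell/2$ apart and lie on a circle of radius at most $1$, so they span a triangle of area at least $\ell^3/32$. For large $j$, the triangle $xyz$ therefore has area at least $\ell^3/64$. It follows that the matrix with rows $y-x$ and $z-x$ has both singular values at least $c\ell^3$.

The functions $|x-\cdot|^2-|y-\cdot|^2$ and $|x-\cdot|^2-|z-\cdot|^2$ are affine, with gradients $2(y-x)$ and $2(z-x)$. At $\zeta$ they are at most $2\delta$ in absolute value. So $\zeta$ is within $C\delta\ell^{-3}$ of their common zero set. This is a subspace of codimension $2$ which depends only on the triple. By Fubini's theorem,
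\[
\mu'\{\text{bad points}\}\cdot\eta^3/4\le C(\delta\ell^{-3})^\alpha .
\]
For $\epsilon$ small, the resulting bound on $\mu'\{\text{bad points}\}$ is summable in $j$. By the Borel--Cantelli lemma, $\mu'$-almost every $\zeta$ is bad for finitely many $j$ only. At such a point the function is H\"older with exponent $\epsilon$. \qed

\subsection*{A.6. Proof of Theorem \ref{T3}}

It suffices to treat $\zeta\in V'$, where $V'$ is a ball at positive distance from $M\setminus V$. Lemma \ref{L3}, applied to the restriction of $\mu$ to $V'$, gives (D.1$'$) almost everywhere.

\paragraph{One majorant for all short returns.}
Let $b=2/\beta$. For $j\ge1$ put
\[
\Phi_j=\1\{X_0\in V'\}\cdot\#\Big\{i\ne0:\ X_i\in V',\ \dist(X_0,X_i)\le\min\big(1/j,\,(1+|J(i)|)^{-b}\big)\Big\}.
\]
We claim that $\EE\Phi_1<\infty$. The times with $J(i)=l$ contribute at most $1/\EE R$ times the mean number of pairs of points of $V'$, one in cycle $0$ and one in cycle $l$, at distance at most $(1+|l|)^{-b}$. This mean is under the unweighted law. It is finite for each $l$, by (G.1) and the Cauchy--Schwarz inequality.

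For large $|l|$, take two independent i.i.d.\ sequences $\omega'$ and $\omega''$ which agree respectively with $\omega$ and $\sigma^l\omega$ on the indices of modulus less than $|l|/2$. By (\ref{hol}), this moves the points of the two cycles by an amount exponentially small in $|l|$. The moved points of a pair lie in $V$, at distance less than $2|l|^{-b}$. The two new cycles are independent, and each has mean occupation measure $\EE R\cdot\mu$. So the mean number of pairs is at most
\[
(\EE R)^2\int_V\mu\big(B(x,2|l|^{-b})\big)\,\mu(dx)\le Cl^{-2}.
\]
This proves the claim.

Since $X_i\ne X_0$ almost surely for $i\neq0$, we have $\Phi_j\downarrow0$. Hence $\phi_j(x)=\EE(\Phi_j\mid X_0=x)$ decreases to $0$ for $\mu$-almost every $x$. The differentiation theorem for Radon measures in $\RR^d$ \cite[Chapter 2]{Mat} shows that $\mu$-almost every $\zeta\in V'$ also satisfies
\begin{equation}\label{leb}
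\lim_{u\to0}\frac1{\mu(B(\zeta,u))}\int_{B(\zeta,u)}\phi_j\,d\mu=\phi_j(\zeta)\ \text{ for all }j,\qquad\liminf_{u\to0}\frac{H(u)}{u^d}>0 .
\end{equation}
Fix a point $\zeta$ with all these properties. The choice does not involve $v_n$, $r_n$ or $a$.

\paragraph{Conditions (D.2) and (C.1$'$).}
Let $H(u_n)=v_n$. By (B.1) and (\ref{leb}), $u_n(\log n)^b\to0$. Fix $A$ and $j$. For large $n$, if $X_0\in B(\zeta,u_n)$, then every other visit to this ball with $|J(i)|\le A\log n$ is counted by $\Phi_j$. By the inequality $2w_{n,0}w_{n,i}\le w_{n,0}^2+w_{n,i}^2$ and stationarity,
\[
\EE\Big[w_{n,0}\sum_{i\ge1}w_{n,i}\1\{J(i)\le A\log n\}\Big]\le\EE\big[w_{n,0}^2\,\phi_j(X_0)\big].
\]
Now $w_{n,0}^2$ is a non-increasing function of $\dist(X_0,\zeta)$. It is therefore a mixture of indicators of balls centred at $\zeta$, with radii at most $u_n$. By (\ref{leb}), the right side is at most
\[
(\phi_j(\zeta)+o(1))\,\EE w_{n,0}^2=(\phi_j(\zeta)+o(1))\,\frac{v_n}{1-2a}.
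\]
Letting $j\to\infty$ gives (D.2), already with $m=0$. Since $J(i)\le i$, it also gives $\PP\{X_{n,i}\ne0\mid X_{n,0}\ne0\}\to0$ for each $i\ge1$. So (C.1$'$) holds with $W_1$ uniform and $W_i=0$ for $i\ge2$. Formula (\ref{cov}) becomes $c(h_s,h'_t)=h(1)h'(1)\min(s,t)$. \qed

\subsection*{A.7. Proof of Corollaries \ref{C2} and \ref{C3}}

The telescoping argument of A.4, applied to $f_t=f_t^2$, gives $t\theta_{n,t}\to t\theta(t)$. The convergence is uniform because the functions $t\mapsto t\theta_{n,t}$ are $1$-Lipschitz. The functional $f_t-\theta_{n,t}g_t$ has mean zero, so the clock cancels:
\[
\sqrt{k_n}\;t\,(\widehat\theta_{n,t}-\theta_{n,t})=\big(Z_n^\circ(f_t)-\theta_{n,t}Z_n^\circ(g_t)\big)\,\frac{k_nt}{\sum_jg_t(Y_{n,j})}.
\]
By Theorem \ref{T2} and $\Lambda_n\to1$, the last factor tends to $1$ in probability, uniformly on $[t_0,1]$. This proves Corollary \ref{C2}.

For Corollary \ref{C3}, put $t_n(z)=H(zu_n)/v_n$. We have $\log^+(u_n/\varphi_i)=\int_0^1\1\{\varphi_i<zu_n\}\,dz/z$, and so $\Delta_n=\int_0^1t_n(z)\,dz/z$. The clock cancels again:
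\[
\sqrt{k_n}(\widehat\Delta_n-\Delta_n)=(1+o_P(1))\Big(\int_0^1Z_n^\circ(g_{t_n(z)})\frac{dz}z-\Delta_nZ_n^\circ(g_1)\Big).
\]
Since $t_n(z)\le Cz^c$, the linear functionals in the bracket are uniformly bounded for the weighted supremum norm with $a=1/4$. By Theorem \ref{T3}, we may replace $Z_n^\circ(g_t)$ by $\mathbb B_t$, with an error tending to $0$ in L\'evy distance. The resulting variable has exactly the law $\mathcal N(0,\sigma_n^2)$. \qed

\subsection*{A.8. Proof of Theorem \ref{T4}}

We use the following facts from \cite{LSV,Y99}. The density of $\mu$ is continuous and positive on $(0,1]$. The first return map $T_I$ to $I$ has full branches, slope at least $2$ and bounded distortion. It defines a Young tower whose return time takes every positive integer value. Let $\mu_I=\mu(\cdot\mid I)$. A cylinder $K$ of length $l$ for $T_I$ is an interval with $\mu_I(K)\le C2^{-l}$, and
\begin{equation}\label{dis}
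\mu_I(K\cap T_I^{-l}B)\le C\mu_I(K)\mu_I(B)\quad\text{for every Borel set }B\subset I.
\end{equation}

\paragraph{Part (i).}
Condition (D.1$'$) holds since the density is bounded near $\zeta$. The orbit of $\zeta$ avoids $1/2$, so linearization gives (C.1$'$) with $W_{1+jp}=(1-(1-\theta)^{-j}\xi)_+$. Here $\xi$ is uniform on $[0,1]$ and the other $W_i$ vanish. In particular $\theta(t)=\theta$.

Let $B=B(\zeta,u_n)\subset I$ with $\mu(B)=v_n$, and let $R_l$ be the time of the $l$-th return to $I$. At most two cylinders of length $l$ meet $B$ without being contained in it, and $R_l$ is constant on each cylinder. By (\ref{dis}),
\[
\mu_I\big(B\cap\{R_l>m\}\cap T_I^{-l}B\big)\le Cv_n\Big(v_n+\min\big(2^{-l},\mu_I\{R_l>m\}\big)\Big).
\]
Sum over $l\le A'\log n$ and divide by $v_n$. The result tends to $0$ as $n$ and then $m$ tend to infinity.

The number of returns in a cycle of the Bernoulli tower is $\kappa$. By Lemma \ref{L1} it has an exponential moment, also in the size-biased cycle $0$. So, for $A'$ large, the mean number of returns of rank above $A'\log n$ in the cycles $0,\dots,A\log n$ is $O(n^{-2})=o(v_n)$. This proves (D.2).

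Let $\mathsf N$ be the number of non-null entries of $W$. It is geometric with mean $1/\theta$. By (\ref{cov}),
\[
c(f_1,f_1)=\theta,\qquad c(f_1,g_1)=1,\qquad c(g_1,g_1)=\EE(2\mathsf N-1)=2/\theta-1 .
\]
The variance in Corollary \ref{C2} is thus $\theta-2\theta+\theta^2(2/\theta-1)=\theta(1-\theta)$.

\paragraph{Parts (ii) and (iii).}
Let $O_n=\sum_{i=1}^n\1\{X_i\in I\}$. Since $\EE\kappa^2<\infty$, we have $O_n=J(n)\EE\kappa+O_P(\sqrt n)$. Also $\mu(I)=\EE\kappa/\EE R$. Therefore
\[
D_n=\sqrt{k_n}\ \frac{O_n-n\mu(I)}{n\mu(I)}+O_P(\sqrt{v_n}).
\]
By \cite{Zwe,Gou}, $O_n-n\mu(I)=O_P(\sqrt{n\log n})$ if $\gamma\le1/2$. If $\gamma>1/2$, then $n^{-\gamma}(O_n-n\mu(I))/\mu(I)$ converges in law to a non-degenerate stable variable $S$ of index $1/\gamma$. With (\ref{dec}), this gives (iii) and the sufficiency in (ii).

Suppose finally that $\gamma>1/2$ and that $k_n/n^{2-2\gamma}$ tends to a limit in $(0,\infty]$ along a subsequence. Along it, either $D_n$ is not tight, or it converges to a non-Gaussian stable law. But $Z_n(g_1)-Z_n^\circ(g_1)=(1+o(1))D_n$. A difference of two asymptotically Gaussian variables is tight, and its limit laws have finite variance. So $Z_n(g_1)$ has no Gaussian limit. \qed

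\end{document}
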